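# A Turnpike Theorem for Time-Inconsistent Portfolio Selection with a Moving Target and Bounded Positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the long-horizon limit of the equilibrium portfolios of an investor who measures terminal wealth against the moving target $X_te^{\mu(T-t)}$. The market has bounded coefficients driven by a dissipative diffusion factor of any dimension. Portfolios are bounded, have expected return at least $\mu$, and carry some risk independent of the factor. For the preferences below, equilibria in feedback form on the factor exist, and all of them converge to one long-run power utility portfolio.

Expected shortfall, semivariance and all higher lower partial moments have the same limit. Its risk aversion $\gamma^*$ is fixed by the target and the market. For an increasing concave utility with limiting risk aversions $\gamma_0\le\gamma_\infty$ at zero and infinity, where $\gamma_0<\infty$ and $\gamma_\infty>0$, the limit has risk aversion $\operatorname{median}(\gamma_0,\gamma^*,\gamma_\infty)$. If the mean target is met exactly and a convex loss grows like $x^p$ with $p>1$, the limit is the long-run minimizer of the $p$-th moment. Unless the limit is logarithmic, equilibria attain the same exponential rate of performance as optimal commitment. Both conclusions can fail when $\gamma_0>\gamma_\infty$.

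## 1 Introduction

An investor who requires a return $\mu$ on whatever she owns today revises her goal each time her wealth moves. Jin and Yang [1] formalized this as the minimization of $\mathbb E_t[h(X_T-X_te^{\mu(T-t)})]$ subject to $\mathbb E_t[X_T]=X_te^{\mu(T-t)}$. The criterion depends on current wealth, so one seeks an equilibrium among the investor's successive selves, as in Ekeland and Lazrak [2] and Hu, Jin and Zhou [3].

Jin and Yang gave separate sufficient conditions for $h(x)=x^2/2$, $-x^3/3$, $x^4/4$ and $x^-$, with deterministic coefficients except in the first case. He and Jiang [4] solved the variance problem with dynamic targets for deterministic coefficients. With random coefficients, nonquadratic preferences lead to systems of quadratic BSDEs, as in Liang, Xia and Yuan [5]. Recent general results [6, 7] concern a fixed horizon. To our knowledge, three basic questions about the moving target remain open for general $h$ in a stochastic market. What is the equilibrium portfolio? How does it depend on $h$? How much is lost by the inability to commit?

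In this paper we answer them for long horizons, in the factor markets with bounded positions described in Assumption 2.1. Let $\alpha_z$ be the long-run optimal portfolio for the power $z$ of wealth relative to the target, and let $\chi(z)$ be the optimal growth rate of that moment. The function $\chi$ has a unique minimizer $z^*$ on $(-\infty,1)$. We prove that every feedback equilibrium converges to $\alpha_{\bar z}$, hedging demand included, with $\bar z$ as follows.

| Preference | Exponent $\bar z$ |
|---|---|
| Downside loss $(x^-)^q$, any $q\ge1$ | $z^*$ |
| Increasing concave utility with $\gamma_0\le\gamma_\infty$, $\gamma_0<\infty$, $\gamma_\infty>0$ | $1-\operatorname{median}(\gamma_0,\,1-z^*,\,\gamma_\infty)$ |
| Convex loss growing like $x^p$, $p>1$, with the target met exactly | $p$ |

Neither smoothness of $h$ nor uniqueness of equilibrium is needed. If $\bar z\ne0$, every equilibrium also attains the exponential rate of the best committed strategy.

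Two literatures are closest. Portfolio turnpike theorems [8, 9, 10, 11] treat time-consistent investors, whose limit is determined by their utility at large wealth. Stutzer [12], Pham [13], Hata, Nagai and Sheu [14] and Nagai [15] showed that a target growth rate selects a power utility through large deviations duality. The exponent $z^*$ and the committed rate in the first row are the counterparts of their results in our model. Their investor fixes her target once and optimizes. Our contribution is that selves who keep resetting the target, and who jointly optimize nothing, arrive at the same exponent.

The reason is as follows. Each self faces an indirect utility that is almost a power function near her current wealth. Its exponent is determined by a saddle point of the return distribution that the later selves produce. Her best response moves this saddle point by one step of gradient descent on $\chi$, with step size of order $1/(T-t)$. The proof uses the saddlepoint method of Daniels [16] and gradient estimates of reflection type [17, 18, 19].

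Section 2 sets the problem. Section 3 characterizes and constructs equilibria, and Section 4 identifies the candidate limit. Section 5 proves the two main theorems. Section 6 gives three examples, and Section 7 concludes.

## 2 Problem setting

### 2.1 Notation and the market

Let $W=(B,B^\perp)$ be a $d$-dimensional Brownian motion, where $B$ has $m<d$ coordinates. For $\alpha\in\mathbb R^d$, the last $d-m$ coordinates form $\alpha^\perp$. The gradient $\nabla$ in $x\in\mathbb R^m$ is padded with zeros to a vector of $\mathbb R^d$, and $\|\cdot\|$ is the supremum norm in $x$. The factor and the wealth satisfy
$$dF_t=b(F_t)dt+dB_t,\qquad \frac{dX_t}{X_t}=\big(r(F_t)+\alpha_t\cdot\theta(F_t)\big)dt+\alpha_t\cdot dW_t .$$
Here $\theta$ is the market price of risk, and $\alpha=\sigma^\top\pi/X$ is the risk exposure per unit of wealth. A progressively measurable $\alpha$ is *admissible* if $\alpha_t\in A(F_t)$. We write $\mathcal L=\frac12\Delta+b\cdot\nabla$ and $\kappa=r-\mu$, where the required return $\mu$ is constant.

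**Assumption 2.1.** The following conditions hold throughout.

(a) The functions $r,\theta$ are bounded and Borel. The drift $b$ is Lipschitz, and for some $C_0,c_0>0$,
$$(b(x)-b(x'))\cdot(x-x')\le C_0|x-x'|-c_0|x-x'|^2.$$

(b) Each $A(x)$ is nonempty, compact and convex. The Euclidean projection $\Pi_x$ onto it is Borel in $x$.

(c) There are $\bar A,\nu>0$ such that every $\alpha\in A(x)$ satisfies
$$|\alpha|\le\bar A,\qquad|\alpha^\perp|^2\ge\nu,\qquad\kappa(x)+\alpha\cdot\theta(x)\ge0 .$$

The last inequality gives $\mathbb E_t[X_T]\ge X_te^{\mu(T-t)}$. We call the target *exact* if $\kappa+\alpha\cdot\theta=0$ on every $A(x)$. This is the constraint of [1].

Condition (a) allows Ornstein–Uhlenbeck factors. The bound on $\alpha^\perp$ follows from the target if $\inf(\mu-r)>0$ and all portfolios have correlations with the factor bounded away from $\pm1$.

### 2.2 Motivation of the problem and the utility functions

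By time homogeneity, we put the current date at $0$ and call the remaining horizon $\tau$. Let
$$Y_\tau=\log\frac{X_\tau}{X_0e^{\mu\tau}}=\int_0^\tau\Big(\kappa+\alpha\cdot\theta-\tfrac12|\alpha|^2\Big)ds+\int_0^\tau\alpha\cdot dW .$$
If $h$ is positively homogeneous, the objective of [1] is a positive multiple of $\mathbb E[h(e^{Y_\tau}-1)]$. More generally, we let the investor maximize $\mathbb E[U(e^{Y_\tau})]$ for a concave $U$ on $(0,\infty)$ in one of two classes. Primes on $U$ and $h$ denote right derivatives.

**Class I.** The function $U$ is nondecreasing, and the limits
$$\gamma_0=-\lim_{\xi\downarrow0}\frac{\log U'(\xi)}{\log\xi},\qquad\gamma_\infty=-\lim_{\xi\to\infty}\frac{\log U'(\xi)}{\log\xi}$$
exist, with $\gamma_0\in[0,\infty)$, $\gamma_\infty\in(0,\infty]$ and $\gamma_0\le\gamma_\infty$. We put $I=[1-\gamma_\infty,1-\gamma_0]\cap\mathbb R$.

**Class II.** The target is exact, $h:\mathbb R\to\mathbb R$ is convex, and $\log h(x)/\log x\to p\in(1,\infty)$ as $x\to\infty$. We put $U(\xi)=h'(-1)\xi-h(\xi-1)$ and $I=\{p\}$. The linear term makes $U$ nonincreasing. It does not affect the problem, because $\mathbb E[e^{Y_\tau}]=1$.

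The loss $h(x)=(x^-)^q$, $q\ge1$, gives $U(\xi)=-h(\xi-1)$ in Class I with $I=(-\infty,1]$. The losses $x^2/2$ and $x^4/4$ belong to Class II. In both classes $U$ is monotone and not affine. We write
$$g(y)=e^y|U'(e^y)|.$$
Both $g(y)$ and $|U(e^y)|$ grow at most exponentially in $|y|$.

### 2.3 Definition of equilibrium

A *feedback* is a Borel map $\alpha$ on $(0,\infty)\times\mathbb R^m$ with $\alpha(\tau,x)\in A(x)$. With horizon $\tau$, it prescribes $\alpha_s=\alpha(\tau-s,F_s)$. Let $J(\tau,x;\cdot)=\mathbb E[U(e^{Y_\tau})]$ when $F_0=x$. The strategy $\beta\oplus_\varepsilon\alpha$ follows $\beta$ on $[0,\varepsilon)$ and $\alpha$ afterwards.

**Definition 2.2.** A feedback $\alpha$ is an *equilibrium up to horizon $T$* if, for all $\tau\in(0,T]$, all $x$ and all admissible processes $\beta$,
$$\limsup_{\varepsilon\downarrow0}\frac{J(\tau,x;\beta\oplus_\varepsilon\alpha)-J(\tau,x;\alpha)}{\varepsilon}\le0 .$$
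It is an *equilibrium* if this holds for every $T$.

We perturb proportions of wealth, as in [5]. Freezing the later amounts invested, as in [1], would violate an exact target after the perturbation when $\mu\ne r$.

### 2.4 Two parabolic estimates

We call a function *regular* if it belongs to $W^{2,1}_{q,\mathrm{loc}}$ for all $q<\infty$. Such a function and its spatial gradient are continuous. Equations are understood almost everywhere.

**Fact 2.3.**

(i) The semigroup $S_t$ of $F$ satisfies $\|\nabla S_t\varphi\|\le Ct^{-1/2}\|\varphi\|$ for $0<t\le1$ [20]. The law of $F_t$ is equivalent to Lebesgue measure.

(ii) If $u_n$, $\nabla u_n$ and $(\partial_\tau-\mathcal L)u_n$ are locally uniformly bounded, then $u_n$ is bounded in $W^{2,1}_{q,\mathrm{loc}}$. Hence a subsequence converges locally uniformly, together with its gradients [21, Ch. VII]. Itô's formula holds for regular functions of a nondegenerate diffusion [22, §2.10].

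(iii) For bounded Borel $\zeta$, the generator $\mathcal L+\zeta\cdot\nabla$ has an absolutely continuous invariant probability $\varpi$ with a first moment. This is the Krylov–Bogolyubov theorem with Lyapunov function $|x|^2$. By Itô's formula, $\int(\mathcal Lv+\zeta\cdot\nabla v)d\varpi=0$ for regular Lipschitz $v$ with $\mathcal Lv$ bounded.

If $|\nabla u|$ and $|\partial_\tau u-\mathcal Lu|$ are at most $K$, Itô's formula also gives
$$|u(\tau+s,x)-u(\tau,0)|\le CK(1+|x|+|s|).\tag{2.1}$$

The next estimate uses the method of Ishii and Lions [17]. Its probabilistic counterpart is reflection coupling [18, 19].

**Proposition 2.4.** For each $K$ there are $C,c>0$ with the following property. Let $u$ be continuous on $[0,T)\times\mathbb R^m$ and regular for $\tau>0$, with bounded gradient. Suppose that for some $\iota\in\{0,1\}$ and $\delta\ge0$,
$$\big|\partial_\tau u-\mathcal Lu-\tfrac\iota2|\nabla u|^2\big|\le K|\nabla u|+\delta .$$
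Then $\|\nabla u(\tau)\|\le C\big(e^{-c\tau}\|\nabla u(0)\|+\delta\big)$.

*Proof.* Put $K'=C_0+2K$ and $\psi(s)=s+\Lambda(1-e^{-K's})/K'$. For $\Lambda$ large and then $c$ small,
$$2\psi''+(K'-c_0s)\psi'\le K'-c_0s-\Lambda K'e^{-K's}\le-c(1+\psi).$$
Let $a(\tau)=e^{-c\tau}\|\nabla u(0)\|+2\delta/c$ and $N=\varepsilon e^{\lambda\tau}(1+|x|^2+|x'|^2)$, and consider
$$\Theta=u(\tau,x)-u(\tau,x')-a(\tau)\psi(|x-x'|)-N .$$
Suppose that $\Theta$ has a positive maximum on $[0,T']\times\mathbb R^{2m}$, where $T'<T$. At a maximum point we have $\tau>0$ and $s=|x-x'|>0$. Put $e=(x-x')/s$.

Assume first that $u$ is smooth. Both $\nabla u(\tau,x)$ and $\nabla u(\tau,x')$ equal $a\psi'e+O(N)$, so the quadratic terms differ by $O(N)$. Take second derivatives along $(e,-e)$, and along $(e_i,e_i)$ for an orthonormal basis $(e_i)$ of the complement of $e$. This gives
$$\Delta u(\tau,x)-\Delta u(\tau,x')\le4a\psi''+O(N).$$
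Hence, for a constant $C_u$ independent of $\varepsilon$ and $\lambda$,
$$0\le\partial_\tau\Theta\le-ca(1+\psi)+2\delta-a'\psi+(C_u-\lambda)N\le(C_u-\lambda)N .$$
For $\lambda=C_u+1$ the right side is at most $-\varepsilon$, a contradiction.

For general $u$, mollify near the compact set of maximum points. Since $b$ and $\nabla u$ are continuous, the mollified function satisfies the hypothesis there with $\delta+o(1)$, and the same contradiction results. Thus $\Theta\le0$. Now let $\varepsilon\downarrow0$ and use $\psi(s)\le(1+\Lambda)s$. ∎

**Proposition 2.5.** Let $\iota\in\{0,1\}$. Let $H(x,q)$ be Borel, uniformly Lipschitz in $q$, and bounded at $q=0$. Let $u_n$ be regular on $(-t_n,t_n)\times\mathbb R^m$, where $t_n\to\infty$, with uniformly bounded gradients. Suppose that
$$\partial_\tau u_n-\mathcal Lu_n-\tfrac\iota2|\nabla u_n|^2-H(x,\nabla u_n)$$
is uniformly bounded and tends to zero almost everywhere. Then the equation
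$$\lambda=\mathcal Lv+\tfrac\iota2|\nabla v|^2+H(x,\nabla v),\qquad v(0)=0,$$
has exactly one solution with $\lambda\in\mathbb R$ and $v$ regular and Lipschitz. Moreover, $u_n-u_n(0,0)\to\lambda\tau+v(x)$ and $\nabla u_n\to\nabla v$ locally uniformly.

*Proof.* By (2.1) and Fact 2.3(ii), every subsequence of $u_n-u_n(0,0)$ has a further subsequence converging in this sense. The limit has bounded gradient and solves the exact parabolic equation for all $\tau\in\mathbb R$.

The difference of two such solutions satisfies Proposition 2.4 with $\iota=\delta=0$. Sending the starting time to $-\infty$ shows that their gradients coincide. Comparing a limit with its time shifts, we find that it has the form $v(x)+k(\tau)$. The equation forces $k'$ to be constant. The same comparison gives uniqueness, and hence convergence of the whole sequence. ∎

## 3 Equilibria on a finite horizon

From now on, constants are independent of $x$ and of the feedback. They are also independent of $\tau$ unless we say otherwise.

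### 3.1 Transformation of the problem

Define
$$G(z,x,q,\alpha)=z\big(\kappa(x)+\alpha\cdot(\theta(x)+q)\big)+\tfrac12z(z-1)|\alpha|^2 .$$
For a feedback $\alpha$ and $w\in\mathbb C$, the moment $M(\tau,x,w)=\mathbb E[e^{wY_\tau}]$ solves
$$\partial_\tau M=\mathcal LM+w\alpha\cdot\nabla M+G(w,x,0,\alpha)M,\qquad M(0,x,w)=1.\tag{3.1}$$
Indeed, by Fact 2.3, Picard iteration in Duhamel's formula gives a regular solution. It is bounded together with its gradient on bounded time intervals, and it is entire in $w$ in that norm. Itô's formula identifies it with $M$.

For real $z$, let $\ell(\tau,x,z)=\log M(\tau,x,z)$. Primes on $\ell$ denote derivatives in $z$.

**Proposition 3.1.** For $z$ in a compact set,
$$|\nabla\ell|+|\nabla\ell'|\le C,\qquad|\ell|+|\ell'|\le C\tau,\qquad\nu\tau\le\ell''\le C\tau .$$
There are $C_1,c_1>0$ such that the minimizer $Z(\tau,x)$ of $\ell(\tau,x,\cdot)$ lies in $[-C_1,1-c_1]$. If the target is exact, it lies in $[c_1,1-c_1]$. For $|s|\le\tau/2$,
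$$|Z(\tau+s,x)-Z(\tau,0)|\le C(1+|x|+|s|)/\tau.\tag{3.2}$$

*Proof.* With $\zeta=z\alpha+\nabla\ell$, equation (3.1) gives
$$\begin{aligned}
\partial_\tau\ell&=\mathcal L\ell+\tfrac12|\nabla\ell|^2+G(z,x,\nabla\ell,\alpha),\\
\partial_\tau\ell'&=\mathcal L\ell'+\zeta\cdot\nabla\ell'+\kappa+\alpha\cdot(\theta+\zeta)-\tfrac12|\alpha|^2,\\
\partial_\tau\ell''&=\mathcal L\ell''+\zeta\cdot\nabla\ell''+|\alpha+\nabla\ell'|^2,
\end{aligned}\tag{3.3}$$
with zero initial values. Proposition 2.4 bounds first $\nabla\ell$ and then $\nabla\ell'$. The Feynman–Kac formula gives the other bounds, since $|\alpha+\nabla\ell'|^2\ge|\alpha^\perp|^2\ge\nu$.

The target gives $\ell(1)\ge0=\ell(0)$, and hence $\ell'(1)\ge\nu\tau/2$. Together with $\ell'(0)\le C\tau$ and the bounds on $\ell''$, this locates $Z$. For an exact target we have $\ell(1)=0$, so also $\ell'(0)\le-\nu\tau/2$. Finally, (3.2) follows from (2.1) applied to $\ell'$ and the lower bound on $\ell''$. ∎

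**Proposition 3.2.** The variable $Y_\tau$ has a density $f(\tau,x,y)$. Fix $\tau_1,K>0$, an integer $k\ge0$, and a compact set of values of $z$. For $\tau\ge\tau_1$, $j\in\{0,1\}$ and all $y$,
$$|(\partial_y+z)^k\nabla^jf|\le C\tau^{-(k+1)/2}e^{\ell(z)-zy}.\tag{3.4}$$
If also $|y-\ell'(z)|\le K\tau$, then
$$f\ge c\,\tau^{-1/2}\exp\Big(\ell(z)-zy-\frac{(y-\ell'(z))^2}{\nu\tau}\Big).\tag{3.5}$$

*Proof.* Given $B$, the variable $Y_\tau$ is Gaussian with variance at least $\nu\tau$. Its law is therefore a convolution with $N(0,\nu\tau)$. For $w=z+i\eta$, the ratio $Q=M(w)/M(z)$ thus satisfies $|Q|\le e^{-\nu\tau\eta^2/2}$.

By (3.1),
$$\partial_\tau Q-\mathcal LQ=(\nabla\ell+w\alpha)\cdot\nabla Q+\big(G(w,x,\nabla\ell,\alpha)-G(z,x,\nabla\ell,\alpha)\big)Q .$$
The right side has modulus at most $L|\nabla Q|+L^2|Q|$, where $L=C(1+|\eta|)\ge1$. Let $\delta=\varepsilon L^{-2}$ with $\varepsilon\le\min(1,\tau_1/2)$. Taking suprema over $s\in[\tau-\delta,\tau]$, put $D=\sup\sqrt{s-\tau+\delta}\,\|\nabla Q(s)\|$. Duhamel's formula and Fact 2.3(i) give
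$$D\le C\sup\|Q(s)\|+C\sqrt\varepsilon\,D.$$
For small $\varepsilon$ we can absorb the last term. Since $\nabla\ell$ is bounded, we obtain
$$|\nabla^jM(z+i\eta)|\le C(1+|\eta|)e^{-\nu\tau\eta^2/4}M(z).\tag{3.6}$$
Now (3.4) follows from the inversion formula $f=\frac1{2\pi}\int e^{-(z+i\eta)y}M(z+i\eta)\,d\eta$.

For (3.5), write $y=\ell'(z_1)$, so that $|z_1-z|\le|y-\ell'(z)|/(\nu\tau)$. The law tilted by $e^{z_1Y_\tau}$ has mean $y$ and variance at most $C\tau$. It is again a convolution with $N(0,\nu\tau)$. By Jensen's inequality, its density at its mean is at least $c\tau^{-1/2}$. Thus $f\ge c\tau^{-1/2}e^{\ell(z_1)-z_1y}$. Convexity gives
$$\ell(z_1)-z_1y\ge\ell(z)-zy+(\ell'(z)-y)(z_1-z),$$
which proves (3.5). ∎

### 3.2 Conditions for obtaining an equilibrium

Let $V(\tau,x,y)=\mathbb E[U(e^{y+Y_\tau})]$ and $P(\tau,x,y)=\mathbb E[g(y+Y_\tau)]>0$. Then $V_y=P$ in Class I and $V_y=-P$ in Class II.

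Splitting $U(e^y)$ at $y=0$ and using the inversion formula, we get
$$V=\int e^{wy}M(\tau,x,w)\,n(dw),\tag{3.7}$$
where $n$ has a bounded density on two vertical lines. By (3.6), we may differentiate under the integral. For $j\le1$ and $\tau$ in a compact subset of $(0,\infty)$, this gives $|\partial_y^k\nabla^jV|\le Ce^{C|y|}$. Moreover,
$$\partial_\tau P=\mathcal LP+(\kappa+\alpha\cdot\theta)P_y+\alpha\cdot\nabla P_y+\tfrac12|\alpha|^2(P_{yy}-P_y).\tag{3.8}$$
For the same $\tau$, integration by parts and (3.5) give
$$(V_y-V_{yy})(\tau,x,0)=\int_0^\infty\xi f(\tau,x,\log\xi)\,(-U'')(d\xi)\ge c>0.\tag{3.9}$$
We can therefore define the feedback
$$\Phi[\alpha](\tau,x)=\Pi_x\Big(\frac{\theta P+\nabla P}{P-P_y}(\tau,x,0)\Big).$$

**Theorem 3.3.** A feedback $\alpha$ is an equilibrium up to horizon $T$ if and only if $\alpha=\Phi[\alpha]$ almost everywhere on $(0,T]\times\mathbb R^m$. An equilibrium exists. Every equilibrium up to horizon $T$ agrees on $(0,T]$ with an equilibrium.

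*Proof.* Put $\mathcal H(\beta)=\beta\cdot(\theta V_y+\nabla V_y)-\frac12|\beta|^2(V_y-V_{yy})$. Apply Itô's formula to $e^{wY_s}M(\tau-s,F_s,w)$ under $\beta$, and integrate against $n(dw)$. This gives
$$J(\tau,x;\beta\oplus_\varepsilon\alpha)-J(\tau,x;\alpha)=\mathbb E\int_0^\varepsilon\big[\mathcal H(\beta_s)-\mathcal H(\alpha)\big](\tau-s,F_s,Y_s)\,ds .$$
Replacing $Y_s$ by $0$ changes the right side by $O(\varepsilon^{3/2})$. At $y=0$, the maximizer of $\mathcal H$ on $A(x)$ is $\Phi[\alpha]$. Since $F_s$ has a density, the condition is sufficient.

Conversely, take $\beta_s=\Phi[\alpha](\tau-s,F_s)$. By (3.9), the integrand at $y=0$ is at least $c|\Phi[\alpha]-\alpha|^2$. An equilibrium therefore satisfies
$$\mathbb E\int_0^\varepsilon|\Phi[\alpha]-\alpha|^2(\tau-s,F_s)\,ds=o(\varepsilon)\qquad\text{for all }\tau\le T\text{ and all }x.$$
By the Markov property and bounded convergence, the Lipschitz function $t\mapsto\mathbb E\int_0^t|\Phi[\alpha]-\alpha|^2(T-s,F_s)ds$ has right derivative zero. It therefore vanishes, and Fact 2.3(i) gives necessity.

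For existence and extension, start with an equilibrium up to a horizon $T\ge0$. Let $\alpha^n$ agree with it on $(0,T]$, equal $\Pi_x(0)$ on $(T,T+1/n]$, and satisfy
$$\alpha^n(\tau,x)=\Phi[\alpha^n](\tau-1/n,x)\qquad\text{for }\tau>T+1/n.$$
This is a recursion, because $\Phi[\alpha](\tau,\cdot)$ uses $\alpha$ only on $(0,\tau]$.

Apply Fact 2.3(ii) to (3.8) and its $y$-derivative at $y=0$. Along a subsequence, $P^n$, $P^n_y$ and $\nabla P^n$ converge locally uniformly. By (3.9), $\alpha^n$ converges pointwise to a feedback $\alpha$. Then $Y^n_\tau\to Y_\tau$ in $L^2$ with bounded exponential moments, so $M^n\to M$. By (3.6) and (3.7), the three limits are the functions $P$, $P_y$ and $\nabla P$ of $\alpha$. Hence $\alpha=\Phi[\alpha]$ for $\tau>T$. ∎

## 4 Power utility functions in the long run

### 4.1 Details of finding a potential limit

For $z\ne1$, put
$$a_z(x,q)=\Pi_x\Big(\frac{\theta(x)+q}{1-z}\Big),\qquad H_z(x,q)=G(z,x,q,a_z(x,q)).$$
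Let $\operatorname{opt}$ mean supremum if $0\le z<1$, and infimum otherwise. Completing the square gives $H_z=\operatorname{opt}_{\alpha\in A(x)}G$. In particular, $H_z$ is uniformly Lipschitz in $q$.

**Proposition 4.1.** For $z\ne1$, there are a unique constant $\chi(z)$ and a unique regular Lipschitz function $v_z$ such that
$$\chi(z)=\mathcal Lv_z+\tfrac12|\nabla v_z|^2+H_z(x,\nabla v_z),\qquad v_z(0)=0.\tag{4.1}$$
Both $\chi(z)$ and $\nabla v_z$ are continuous in $z$, the latter locally uniformly in $x$. With the optimum taken over all admissible processes,
$$\lim_{\tau\to\infty}\tau^{-1}\log\operatorname{opt}\mathbb E[e^{zY_\tau}]=\chi(z).\tag{4.2}$$

*Proof.* Picard iteration solves
$$\partial_\tau\varphi=\mathcal L\varphi+\operatorname{opt}_{\alpha\in A(x)}\{z\alpha\cdot\nabla\varphi+G(z,x,0,\alpha)\varphi\},\qquad\varphi(0,\cdot)=1.$$
The nonlinearity is Lipschitz and vanishes at zero. Thus $\varphi$ solves a linear equation with bounded added coefficients, and it is positive.

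The feedback $\alpha^\circ=a_z(x,\nabla\log\varphi)$ has $M(\cdot,\cdot,z)=\varphi$. Applying Itô's formula to $e^{zY_s}\varphi(\tau-s,F_s)$ shows that $\varphi=\operatorname{opt}\mathbb E[e^{zY_\tau}]$. By Proposition 3.1, $\nabla\log\varphi$ is bounded uniformly in $\tau$ and locally uniformly in $z$. Proposition 2.5, applied to time shifts of $\log\varphi$, gives (4.1) and (4.2). Applied to $\chi(z_n)\tau+v_{z_n}$ with $z_n\to z$, it gives continuity. ∎

The *long-run portfolio with exponent $z$* is
$$\alpha_z(x)=\Pi_x\Big(\frac{\theta(x)+\nabla v_z(x)}{1-z}\Big).\tag{4.3}$$
The proof shows that $\alpha^\circ(\tau,\cdot)\to\alpha_z$ as $\tau\to\infty$.

Let $\zeta_z=z\alpha_z+\nabla v_z$, and let $\varpi_z$ be invariant for $\mathcal L+\zeta_z\cdot\nabla$. Put
$$\Gamma_z(\alpha)=\kappa+\alpha\cdot(\theta+\zeta_z)-\tfrac12|\alpha|^2,\qquad\rho(z)=\int\Gamma_z(\alpha_z)\,d\varpi_z .$$

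**Proposition 4.2.** Let $\tau_n\to\infty$ and $z_n\to z\ne1$. Suppose that feedbacks $\alpha^n$ satisfy $\alpha^n(\tau_n+s,x)\to\alpha_z(x)$ for almost all $(s,x)\in\mathbb R\times\mathbb R^m$. Then
$$\ell_n(\tau_n+1,0,z_n)-\ell_n(\tau_n,0,z_n)\to\chi(z),\qquad\ell_n'(\tau_n+1,0,z_n)-\ell_n'(\tau_n,0,z_n)\to\rho(z).$$

*Proof.* Apply Proposition 2.5 to the first equation in (3.3), shifted by $\tau_n$, with $H(x,q)=G(z,x,q,\alpha_z(x))$. The pair $(\chi(z),v_z)$ solves the limiting equation. This gives the first limit and $\nabla\ell_n\to\nabla v_z$.

Now apply Proposition 2.5 to the second equation in (3.3), with $\iota=0$ and $H(x,q)=\zeta_z\cdot q+\Gamma_z(\alpha_z)$. Integrating the limiting equation against $\varpi_z$ shows that its constant is $\rho(z)$. ∎

### 4.2 The exponent selected by the target

For $z<0$ and unconstrained portfolios, convexity and differentiability of $\chi$ were proved by Nagai [15] under different assumptions.

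**Proposition 4.3.** On $(-\infty,1)$, the function $\chi$ is $C^1$ and strictly convex, with $\chi'=\rho$. It has a unique minimizer $z^*$, which lies in $[-C_1,1-c_1]$. If the target is exact, then $z^*\in(0,1)$.

*Proof.* Let $w,z<1$. Equation (4.1) can be written as
$$\chi(w)=\mathcal Lv_w+\tfrac12|\zeta_w|^2+w\big(\kappa+\alpha_w\cdot\theta-\tfrac12|\alpha_w|^2\big).$$
Integrate against $\varpi_z$, using $\int\mathcal Lv_w\,d\varpi_z=-\int\zeta_z\cdot(\zeta_w-w\alpha_w)\,d\varpi_z$. Subtracting the case $w=z$ gives
$$\chi(w)-\chi(z)-(w-z)\rho(z)=\int\Big[\tfrac12|\zeta_w-\zeta_z|^2-w\big(\Gamma_z(\alpha_z)-\Gamma_z(\alpha_w)\big)\Big]d\varpi_z.\tag{4.4}$$
By (4.3), the vector $\theta+\zeta_z-\alpha_z$ lies in the outward normal cone of $A(x)$ at $\alpha_z$. Thus $\alpha_z$ maximizes $\Gamma_z$ on $A(x)$, and likewise $\alpha_w$ maximizes $\Gamma_w$. Hence
$$0\le\Gamma_z(\alpha_z)-\Gamma_z(\alpha_w)\le-\tfrac12|\alpha_z-\alpha_w|^2+(\alpha_z-\alpha_w)\cdot(\zeta_z-\zeta_w)\le\tfrac12|\zeta_z-\zeta_w|^2 .$$
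So (4.4) is at least $\frac12(1-w^+)\int|\zeta_w-\zeta_z|^2d\varpi_z$.

If $\zeta_w(x)=\zeta_z(x)$ at some $x$, then $\alpha_w(x)=\alpha_z(x)$. It follows that $(w-z)\alpha_z^\perp(x)=0$, so $w=z$. Thus $\chi$ is strictly convex, with subgradient $\rho$.

Let $z_n\to z$. By Proposition 4.2 for the stationary feedback $\alpha_{z_n}$, there is $\tau_n\ge n$ at which the increment of $\ell'$ is within $1/n$ of $\rho(z_n)$. Applying the same proposition along this sequence gives $\rho(z_n)\to\rho(z)$. Hence $\chi$ is $C^1$.

Under the feedback $\alpha_z$, we have $\ell'(\tau,0,z)/\tau\to\rho(z)$. By Proposition 3.1, $\rho$ is therefore nonpositive at the left end of the interval containing $Z$, and nonnegative at its right end. So $\rho$ vanishes in that interval. ∎

## 5 General utility functions in the long run

Let $\bar z$ and $\hat Z(\tau,x)$ be the points of $I$ nearest to $z^*$ and $Z(\tau,x)$, respectively. They lie in a fixed compact set $\mathcal K\subset I\setminus\{1\}$.

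### 5.1 Reduction to a power function

The next result holds for every feedback, whether or not it is an equilibrium.

**Proposition 5.1.** As $\tau\to\infty$, uniformly in $x$ and in the feedback, we have at $y=0$
$$|\nabla P|\le CP,\quad P_y=\hat ZP+o(P),\quad P_{yy}=\hat Z^2P+o(P),\quad\nabla P_y=\hat Z\nabla P+o(P).$$

*Proof.* By the definition of $I$, for each $\delta>0$ and all $z\in\mathcal K$,
$$g(y)\le C_\delta e^{zy+\delta|y|}.\tag{5.1}$$
In Class II, the term $Ce^y\mathbf 1_{\{y<0\}}$ must be added on the right.

Now put $z=\hat Z(\tau,x)$ and $y^*=\ell'(z)$, so that $|y^*|\le C\tau$. There are three cases.

- If $y^*>0$, then $z$ is the left end of $I$, and $\log g(y)=zy+o(y)$ as $y\to+\infty$. Class II always falls in this case.
- If $y^*<0$, then $z=1-\gamma_0$, and $\log g(y)=zy+o(|y|)$ as $y\to-\infty$.
- If $y^*=0$, we use that $g$ is bounded below by a positive constant on some fixed unit interval.

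In each case $g(y)\ge c_\delta e^{zy-\delta|y|}$ on a unit interval at bounded distance from $y^*$. By (3.5),
$$P(\tau,x,0)\ge c_\delta\tau^{-1/2}e^{\ell(z)-C\delta\tau}.\tag{5.2}$$

With $z$ held fixed in the differentiation, we have for $k\le2$ and $j\le1$
$$(\partial_y-z)^k\nabla^jP(\tau,x,0)=(-1)^k\int g\,(\partial_y+z)^k\nabla^jf\,dy.\tag{5.3}$$
Fix $\varepsilon\in(0,1)$, and split the integral at $y_\pm=\ell'(z\pm\varepsilon)$.

Each $y\in[y_-,y_+]$ equals $\ell'(w)$ for some $w$ with $|w-z|\le\varepsilon$. Using (3.4) and (3.5) at this $w$, we get
$$|(\partial_y+z)^k\nabla^jf|\le C(\varepsilon+\tau^{-1/2})^kf.$$
So this interval contributes at most $C(\varepsilon+\tau^{-1/2})^kP$ to (5.3).

For $y>y_+$, use (3.4) at $z+\varepsilon$, and (5.1) with $\delta\le\varepsilon/2$. Since $\ell''\ge\nu\tau$, the contribution is at most
$$C_{\delta,\varepsilon}\,e^{\ell(z+\varepsilon)-\varepsilon y_++C\delta\tau}\le C_{\delta,\varepsilon}\,e^{\ell(z)-\nu\varepsilon^2\tau/2+C\delta\tau}.$$
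The same bound holds for $y<y_-$.

The extra term of Class II contributes at most $C$, by (3.4) at exponent $0$. On the other hand, $\ell(p)\ge\nu(p-1)\tau/2$.

By (5.2), all these remainders are $o(P)$ once $\delta$ is small. Since $\varepsilon$ is arbitrary, (5.3) is $O(P)$ for $k=0$ and $o(P)$ for $k=1,2$. This is the assertion. ∎

### 5.2 The limit of the equilibria

**Theorem 5.2.** Let Assumption 2.1 hold, and let $U$ be of Class I or II. For all $\varepsilon,R>0$ there is $\tau_0$ such that every equilibrium up to any horizon $T>\tau_0$ satisfies
$$|\alpha(\tau,x)-\alpha_{\bar z}(x)|\le\varepsilon$$
for almost all $(\tau,x)$ with $\tau_0\le\tau\le T$ and $|x|\le R$.

*Proof.* By Theorem 3.3, we may assume that $\alpha$ is an equilibrium on all horizons. Changing it on a null set does not change $P$, so we may also assume that $\alpha=\Phi[\alpha]$ everywhere.

*Step 1: the equilibrium is locally a long-run portfolio.* Let $u=\log P(\cdot,\cdot,0)$. By Proposition 5.1, $\nabla u$ is bounded for large $\tau$. The same proposition and (3.8) give
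$$\alpha=a_{\hat Z}(x,\nabla u)+o(1),\qquad\partial_\tau u=\mathcal Lu+\tfrac12|\nabla u|^2+H_{\hat Z}(x,\nabla u)+o(1).$$
Take any equilibria $\alpha^n$ and times $\tau_n\to\infty$ such that $\hat Z^n(\tau_n,0)\to z$. By (3.2), $\hat Z^n(\tau_n+s,x)\to z$ locally uniformly. Proposition 2.5 with $H=H_z$ now gives
$$\alpha^n(\tau_n+s,x)\to\alpha_z(x)\ \text{locally uniformly},\qquad u_n(\tau_n+1,0)-u_n(\tau_n,0)\to\chi(z).\tag{5.4}$$
It remains to prove that $\hat Z(\tau,0)\to\bar z$ uniformly over equilibria. This is trivial in Class II, so assume Class I. By (3.2), it is enough to consider integer times.

*Step 2: the motion of the saddle point.* For a given equilibrium, write $Z_n=Z(n,0)$ and $\hat Z_n=\hat Z(n,0)$. Step 1, Propositions 4.2 and 4.3, and compactness of $\mathcal K$ give
$$d_n:=\ell'(n+1,0,\hat Z_n)-\ell'(n,0,\hat Z_n)=\chi'(\hat Z_n)+o(1),\tag{5.5}$$
uniformly over equilibria.

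*Step 3: convergence.* We prove that $\limsup\hat Z_n\le\bar z$. Let $z_+=1-\gamma_0$. There is nothing to prove if $\bar z=z_+$. Otherwise $z^*\le\bar z<z_+$.

Fix $\eta>0$ with $\bar z+2\eta<z_+$, and put $\delta=\frac12\chi'(\bar z+\eta)>0$. By (3.2) and (5.5), there is $n_0$ such that for $n\ge n_0$,
$$|Z_{n+1}-Z_n|<\eta,\qquad\text{and}\qquad d_n\ge\delta\ \text{ whenever }Z_n\ge\bar z+\eta .$$

As long as $Z_n>z_+$, the negative number $\ell'(n,0,z_+)$ increases by at least $\delta$ at each step. It starts above $-Cn_0$, so this phase ends within $1+Cn_0/\delta$ steps.

If $\bar z+\eta\le Z_n\le z_+$, then $\hat Z_n=Z_n$ and $\ell'(n+1,0,Z_n)=d_n\ge\delta$. The upper bound on $\ell''$ gives
$$Z_{n+1}\le Z_n-\frac{\delta}{C(n+1)}.\tag{5.6}$$
The harmonic series diverges, so $Z_n$ falls below $\bar z+\eta$ within a time bounded independently of the equilibrium. By (5.6) and $|Z_{n+1}-Z_n|<\eta$, it then stays below $\bar z+2\eta$ forever. The same is true of $\hat Z_n$.

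The proof that $\liminf\hat Z_n\ge\bar z$ is symmetric, with $1-\gamma_\infty$ in place of $z_+$. The first phase is absent if $\gamma_\infty=\infty$. Now (5.4) gives the theorem. ∎

### 5.3 Comparison with commitment

Suppose that $\bar z\ne0$. We normalize the objective by
$$\bar U(\xi)=\begin{cases}U(\infty)-U(\xi),&\bar z<0,\\U(\xi)-U(0+),&0<\bar z<1,\\h(\xi-1),&\bar z=p>1.\end{cases}$$
The constants are finite by (5.1). The investor wants $\mathbb E[\bar U(e^{Y_\tau})]$ to be large in the middle case and small in the other two. Let $\bar J(\tau,x)$ be its optimal value over all admissible processes, that is, its value under commitment.

**Theorem 5.3.** Under the assumptions of Theorem 5.2, suppose that $\bar z\ne0$. Then every equilibrium satisfies, for every $x$,
$$\lim_{\tau\to\infty}\frac1\tau\log\mathbb E[\bar U(e^{Y_\tau})]=\lim_{\tau\to\infty}\frac1\tau\log\bar J(\tau,x)=\chi(\bar z).$$

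*Proof.* Write $z=\bar z$. By (5.4), Proposition 4.2 and the gradient bounds, the equilibrium satisfies
$$\tau^{-1}\log P(\tau,x,0)\to\chi(z),\qquad\tau^{-1}\ell(\tau,x,z)\to\chi(z).\tag{5.7}$$
Also $|\ell(z\pm\delta)-\ell(z)|\le C\delta\tau$. In Class I, integrating (5.1) gives, for small $\delta$,
$$\bar U(e^y)\le C_\delta\big(e^{(z+\delta)y}+e^{(z-\delta)y}\big).\tag{5.8}$$

*Case $0<z<1$.* By (5.8), (4.2) and continuity of $\chi$, we have $\limsup\tau^{-1}\log\bar J\le\chi(z)$. Concavity gives $\bar U(e^y)\ge g(y)$. So the equilibrium value is at least $P(\tau,x,0)$, and (5.7) concludes.

*Case $z=p$.* For small $\delta$, we have $\xi^{p-\delta}-C_\delta\le\bar U(\xi)\le\xi^{p+\delta}+C_\delta$. Also $\chi(w)\ge\nu(w-1)/2>0$ for $w>1$. Apply (4.2) to the lower bound and (5.7) to the upper bound, and let $\delta\downarrow0$.

*Case $z<0$.* By (5.7) and (5.8), the equilibrium value is at most $e^{\tau\chi(z)+o(\tau)}$. We need the matching lower bound for an arbitrary admissible $\beta$, whose log return we denote by $Y$.

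Let $Y^\circ$ and $\ell^\circ$ belong to the feedback $\alpha^\circ$ from the proof of Proposition 4.1. Define $d\mathbb P^\circ=e^{zY^\circ_\tau-\ell^\circ(z)}d\mathbb P$. Under $\mathbb P^\circ$, the process $W$ has drift $\zeta=z\alpha^\circ+\nabla\ell^\circ$. Hence $e^{Y-Y^\circ}$ has drift rate
$$(\beta-\alpha^\circ)\cdot(\theta+\zeta-\alpha^\circ)\le0,$$
by the projection property of $\alpha^\circ$. It follows that $\mathbb P^\circ(Y_\tau>Y_\tau^\circ+\delta\tau)\le e^{-\delta\tau}$.

By Proposition 4.2, $y^\circ:=(\ell^\circ)'(z)=\tau\chi'(z)+o(\tau)$. For $\delta<\nu/9$ and large $\tau$, estimate (3.5) gives
$$\mathbb P^\circ\big(y^\circ-3\delta\tau\le Y^\circ_\tau\le y^\circ-2\delta\tau\big)\ge c\delta\sqrt\tau\,e^{-9\delta^2\tau/\nu}\ge2e^{-\delta\tau}.$$
Since $\bar U$ is nonnegative and nonincreasing, these two estimates yield
$$\mathbb E[\bar U(e^{Y_\tau})]\ge e^{\ell^\circ(z)-zy^\circ-C\delta\tau}\,\bar U(e^{y^\circ-\delta\tau}).$$

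We claim that the last factor is at least $e^{zy^\circ-C\delta\tau}$ for small $\delta$ and large $\tau$. If $\chi'(z)=0$, then $y^\circ=o(\tau)$, and the factor is bounded below by a positive constant. If $\chi'(z)\ne0$, then $z$ is an end of $I$, and $\log g(y)=zy+o(|y|)$ as $y$ tends to infinity with the sign of $\chi'(z)$. The claim then follows from $\bar U(e^y)\ge\int_y^{y+1}g$.

Finally, $\ell^\circ(z)/\tau\to\chi(z)$, and we let $\delta\downarrow0$. ∎

## 6 Particular solutions

### 6.1 Downside losses in the Black–Scholes market

Take $d=2$ and $m=1$, with one stock driven by $B^\perp$. Let $r$ and $\theta>0$ be constant, and identify $\alpha$ with its second coordinate. Put $k=\mu-r>0$ and $A=[k/\theta,\bar A]$, and suppose that $\sqrt{2k}\in A$.

Here $v_z=0$. Whenever $\theta/(1-z)\in A$, we have $\chi'(z)=-k+\theta^2/(2(1-z)^2)$. Therefore
$$1-z^*=\frac{\theta}{\sqrt{2(\mu-r)}},\qquad\alpha_{z^*}=\sqrt{2(\mu-r)}.$$
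For every loss $(x^-)^q$, the volatility of equilibrium wealth thus tends to $\sqrt{2(\mu-r)}$. Within the stated range, this limit depends neither on $q$ nor on the Sharpe ratio. For $z^*<0$, it is the portfolio selected by Stutzer's criterion [12].

### 6.2 Hedging under an exact target

Take a complete market with $d=2$, $m=1$ and constant $r<\mu$. Let $a(x)=\sqrt{1+\varepsilon\phi(x)}$ with $\phi$ bounded and Borel, and put
$$\theta(x)=\Big(0,\frac{\mu-r}{a(x)}\Big),\qquad A(x)=[-1,1]\times\{a(x)\}.$$
The target is exact, and the first coordinate $\alpha^1$ is a pure hedge.

Let $u=v_z+(\chi(z)-\frac12z(z-1))\tau$. Proposition 2.4 applies to $u$ with $\delta=C\varepsilon$, so $\|v_z'\|\le C\varepsilon$. Now let $\varepsilon\downarrow0$ and apply Proposition 2.5 to $u/\varepsilon$. Locally uniformly in $z\ne1$ and $x$, we get
$$\chi(z)\to\tfrac12z(z-1),\qquad v_z'/\varepsilon\to\tfrac12z(z-1)v',$$
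where $v$ is a Lipschitz solution of $\mathcal Lv+\phi=\text{const}$. Hence $z^*\to\frac12$, and
$$\alpha_z^1(x)=-\tfrac12\varepsilon z\,v'(x)+o(\varepsilon).$$
To first order in $\varepsilon$, the limiting hedges for $x^-$, $x^2/2$ and $x^4/4$ are therefore in the ratio $1:4:8$ wherever $v'\ne0$. Semivariance has the same limit as $x^-$. To this order, replacing variance by semivariance removes three quarters of the hedge.

### 6.3 Failure when $\gamma_0>\gamma_\infty$

In the one-stock market of Section 6.1, take $\theta=k=1$ and $A=[1,2]$. Let
$$U(\xi)=10\lambda\,\xi^{1/10}+2\xi^{1/2},\qquad\lambda>0.$$
For every $\lambda$, we have $\gamma_0=9/10$ and $\gamma_\infty=1/2$.

For a deterministic feedback, put $L(\tau)=\log\big(\lambda M(1/10)/M(1/2)\big)$. By Theorem 3.3 and (3.1), an equilibrium is given by
$$\alpha=\frac{1+e^L}{\frac12+\frac9{10}e^L},\qquad\frac{dL}{d\tau}=\frac2{25}(\alpha^2-5\alpha+5),\qquad L(0)=\log\lambda .$$
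As $L$ increases, $\alpha$ decreases from $2$ to $10/9$. The rest point $\alpha=(5-\sqrt5)/2$ is therefore repelling. Thus $\alpha(\tau)\to2$ for small $\lambda$, and $\alpha(\tau)\to10/9$ for large $\lambda$. The limit is no longer determined by $\gamma_0$, $\gamma_\infty$ and the market.

For large $\lambda$, the equilibrium utility is $e^{-2\tau/45+o(\tau)}$. The constant portfolio $\alpha=2$ has $M(1/2)=1$, and so has utility at least $2$ on every horizon. The inability to commit is exponentially costly in this example.

## 7 Conclusion

Under Assumption 2.1, and for the two classes of preferences considered, the long-run equilibrium depends on the utility only through the interval $I$ of its tail exponents. Within that interval, the target selects the exponent. When the limit is not logarithmic, commitment does not improve the exponential rate of performance.

Our proofs use the bound on positions and the lower bound on risk independent of the factor, and we have not removed either. We do not prove uniqueness on a finite horizon or a rate of convergence. The nonconvex cubic loss of [1] is not covered. A classification of the possible limits when $\gamma_0>\gamma_\infty$ also remains open.
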